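# Wolfe type second order weak duality over cones forces convexity of C² programs with a strict local minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order duality theorems are usually proved under generalized convexity assumptions, whose purpose is to admit nonconvex programs. The converse question is considered here. It is proved that a $C^2$ function which has a strict local minimizer on a closed convex cone with nonempty interior, and which satisfies weak duality with its Wolfe type second order dual, is convex on the whole cone. If the cone is pointed and the Hessian is positive definite at one point of the cone that is feasible for the first order dual, then the second order dual of a nonconvex function is unbounded. These results are applied to the multiobjective symmetric dual programs of Ahmad and Husain [European Journal of Operational Research 204 (2010) 402–409]. For pointed cones, under a strict feasibility condition and definiteness of the partial Hessians at one common feasible point, weak duality makes the weighted kernel convex–concave. None of these statements holds for first order duality.

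*Keywords:* Multiobjective programming; Symmetric duality; Second order invexity; Convexity; Newton direction

## 1. Introduction

Dantzig et al. [4] established symmetric duality for convex–concave kernels, and Bazaraa and Goode [2] carried it over to cones. For first order duals, convexity is far from necessary. Hanson [9] obtained Wolfe duality for what are now called invex functions, and Martin [12] characterized the programs for which weak duality holds. Mangasarian [11] introduced second order duals, and Mond [14] gave their symmetric form. Many authors have since sought a second order counterpart of invexity; see, for example, Yang et al. [16] and Gulati et al. [7]. Ahmad and Husain [1] corrected earlier multiobjective models over cones and proved duality theorems under second order invexity.

All this work gives sufficient conditions. Zălinescu [17] showed that many of the proposed notions of second order generalized convexity have simple intrinsic descriptions. Such descriptions do not tell us whether a better notion could reach further. For that, one must ask which programs satisfy second order weak duality itself. The closest necessary conditions known to us concern a single point. Fujiwara et al. [6] showed that second order sufficient conditions for both a program and its first order Wolfe dual make the Hessian of the Lagrangian positive definite at the solution. Han and Mangasarian [8] gave the corresponding matrix result.

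We prove a global necessary condition. For a $C^2$ objective with a strict local minimizer on a closed convex cone with nonempty interior, Wolfe type second order weak duality implies convexity, and we characterize it exactly (Theorem 1). Hence no definition of generalized convexity can extend this duality to a nonconvex program of that kind. The proof also shows that a $C^2$ function on $R^n$ with a nondegenerate local minimizer is convex if and only if all its Newton directions at nonstationary points are descent directions (Corollary 1).

Section 2 contains the notations and the dual program. Section 3 shows how convexity is continued from a small region to the whole cone. Section 4 proves the characterization, and an unboundedness theorem for pointed cones. Section 5 treats the symmetric dual programs of [1], and Section 6 concludes.

## 2. Notations and preliminaries

For a symmetric matrix, $A\succeq0$ and $A\succ0$ denote positive semidefiniteness and positive definiteness. The Euclidean norm is $|\cdot|$, and ri denotes relative interior.

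Let $C\subseteq R^n$ be a closed convex cone with nonempty interior and polar $C^*$. Put $C^+=-C^*$ and $L=C\cap(-C)$. Then $C^+$ spans $L^\perp$. The cone is *pointed* if $L=\{0\}$. Let $f$ be of class $C^2$ on an open set containing $C$, with Hessian $H$. Consider the programs

$$\textbf{(P)}\quad\text{Minimize } f(x)\quad\text{subject to } x\in C,$$

$$\begin{aligned}\textbf{(D)}\quad&\text{Maximize } && D(u,q)=f(u)-u^Ts(u,q)-\tfrac12q^TH(u)q\\
&\text{subject to } && s(u,q):=\nabla f(u)+H(u)q\in C^+,\quad u\in C,\quad q\in R^n.\end{aligned}$$

Setting $q=0$ gives the first order Wolfe dual. *Weak duality* means that $D(u,q)\le f(x)$ for all feasible $x$ and $(u,q)$. The constraint $u\in C$ is often omitted; including it only makes weak duality a weaker hypothesis.

**Remark 1.** Second order invexity, as used in [1], asks that
$$f(x)-f(u)\ge\eta^Ts(u,q)-\tfrac12q^TH(u)q,\qquad \eta+u\in C.$$
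If $\eta=\eta(x,u)$ must serve for all $q$, then letting $q$ run along an eigenvector gives $H(u)\succeq0$ at once; compare [17]. If $\eta$ may also depend on $q$, the condition on $C$ is equivalent to weak duality. Indeed, for $s\in C^+$ the best choice is $\eta=-u$, and otherwise $\eta^Ts$ can be made arbitrarily negative. In this form the condition does not force $H\succeq0$ pointwise (see Remark 2).

**Definition 1.** A feasible solution $(u,q)$ of (D) is *exceptional* if $H(u)q\ne0$ and $q^TH(u)q\le0$. In this case $H(u)$ has a negative eigenvalue.

**Definition 2.** A *barrier* is a convex $C^2$ function $\psi$ on $\operatorname{int}C$ such that $\psi$ is invariant under translations by $L$, $\nabla^2\psi$ is positive definite on $L^\perp$, $\psi\to+\infty$ at every boundary point of $C$, and $-\nabla\psi\in\operatorname{ri}C^+$.

For $C=R^n$, take $\psi_0=0$. Otherwise take
$$\psi_0(u)=\log\Big(1+\int_{C^+}\exp(-s^Tu)\,ds\Big),$$
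with Lebesgue measure on $L^\perp$. The integral is the characteristic function of the cone [5, Section I.3]. It is smooth, tends to infinity at the boundary, and is homogeneous of degree $-\dim L^\perp$. Moreover, $-\nabla\psi_0$ and $\nabla^2\psi_0$ are the mean and covariance of a probability measure with support $C^+$. Hence $\psi_0$ is a barrier, and
$$\psi_0\ge0,\qquad -u^T\nabla\psi_0(u)\le n.\tag{1}$$

## 3. Continuation of convexity

The first lemma is a version of a result of Chern and Lashof [3] and Hartman and Nirenberg [10]. We prove the form needed here.

**Lemma 1.** *Let $h$ be $C^2$ on an open convex neighbourhood $\Omega$ of $0$. Put $A=\nabla^2h$ and $N=\ker A(0)$. Suppose that $A(0)\not\succeq0$, and that $\operatorname{rank}A(v)\le\operatorname{rank}A(0)$ whenever $A(v)\not\succeq0$. Then $\nabla h=\nabla h(0)$ and $\ker A=N$ on $N\cap\Omega$.*

**Proof.** Write $v=(y,z)\in N^\perp\times N$. Let $U$ be the open set where $A\not\succeq0$ and the block $A_{yy}$ is nonsingular. It contains $0$, and $A$ has constant rank on it.

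Near any point of $U$, the pair $(\eta,z)$ with $\eta=\nabla_yh$ is a $C^1$ coordinate system. The slices $\eta=\text{const}$ have tangent space $\ker A$, so $\nabla h$ locally depends only on $\eta$. The same is then true of the range of $A$, and hence of $\ker A$. The slices are therefore pieces of affine subspaces. It follows that $\nabla h$ and $\ker A$ are constant on any segment in $U$ that starts in a direction of $\ker A$.

Near $0$ we can thus write $y=Y(\eta,z)$, where $Y$ is affine in $z$ with coefficients of class $C^1$ in $\eta$. Extend $Y$ to all $z\in N$ by this formula. For $\eta_0=\nabla_yh(0)$ we have $Y(\eta_0,z)=0$.

Let $z_1\in N\cap\Omega$ and $[0,z_1)\subset U$. For each $z\in[0,z_1)$ and all $\eta$ near $\eta_0$, the segment from $(Y(\eta,0),0)$ to $(Y(\eta,z),z)$ lies in $U$. Hence $\nabla_yh(Y(\eta,z),z)=\eta$, and differentiation gives
$$A_{yy}(0,z)\,\partial_\eta Y(\eta_0,z)=I.$$
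By continuity this holds at $z_1$. Thus $A_{yy}$ is nonsingular on $[0,z_1]$ and keeps a negative eigenvalue, so $z_1\in U$. Therefore $N\cap\Omega\subset U$, and the lemma follows. □

The next lemma is the main step. It bounds the speed at which nonconvexity can spread in a family of functions. The map $X$ in its proof is a nonlinear variant of Minty's parametrization [13], chosen to enlarge any nonconvexity, however slight, to a fixed size.

Let $E=E_1\oplus E_2$ be an orthogonal splitting of a Euclidean space; either summand may be zero. Subscripts $1,2$ denote components and partial gradients.

**Lemma 2.** *Let $\rho,T>0$, let $Q_1$ be a compact convex neighbourhood of $0$ in $E_1$, and put $Q=Q_1\times\{|v_2|\le4\rho\}$. Let $\phi(v,t)$ be $C^2$ near $Q\times[0,T]$, with $A=\nabla_{vv}\phi$ and $b=\partial_t\nabla_v\phi$. Assume on $Q\times[0,T]$ that*

*(i) $w^TAw\le0$ and $Aw\in E_2$ imply $|b^Tw|\le\Lambda|Aw|$, where $0<\Lambda\le\rho/(40T)$;*

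*(ii) at each point with $v_1\in\partial Q_1$, there is $v_1'\in Q_1$ with $(v_1-v_1')^T\nabla_1\phi>0$;*

*(iii) $A(v,0)\succeq0$ for all $v$; and*

*(iv) $\nabla_v\phi(0,T)=0$, and $\operatorname{rank}A(v,T)\le\operatorname{rank}A(0,T)$ whenever $A(v,T)\not\succeq0$.*

*Then $A(0,T)\succeq0$.*

**Proof.** Suppose not. Put $h=\phi(\cdot,T)$, $N=\ker A(0,T)$ and $Q'=Q_1\times\{|v_2|\le2\rho\}$. Since $0$ is not a local minimizer of $h$,
$$3\gamma:=h(0)-\min_{Q'}h>0.$$

*Step 1: the map $X$.* By Lemma 1, $\nabla h=0$ on $N\cap Q$. By (ii), a ray of $N$ from $0$ can leave $Q$ only where $|v_2|=4\rho$. Hence $N_\rho=\{z\in N:|z_2|\le\rho\}$ is a compact subset of $\operatorname{int}Q$. Let
$$W=\{z+y:\ z\in N_\rho,\ y\in N^\perp,\ |y|\le\delta\}.$$
Uniformly in $z\in N_\rho$, we have $\xi:=\nabla h(z+y)=A(z,T)y+o(|y|)$. By Lemma 1, $A(z,T)$ maps $N^\perp$ onto itself. We may therefore fix $\delta\in(0,\rho/10]$ such that $W\subset\operatorname{int}Q$ and, on $W$,
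$$h\ge h(0)-\gamma,\qquad |z^T\xi|\le\rho|\xi|/20,\qquad \xi\ne0\ \text{ if } y\ne0.\tag{2}$$
Next choose $\beta>0$ such that $2\rho\beta\le\gamma$, and $|\xi|\ge10\beta$ when $|y|=\delta$. Finally choose $\varepsilon\in(0,\beta]$ such that $\varepsilon\operatorname{diam}Q_1\le\rho\beta/20$, and $|\nabla_1\phi|>2\varepsilon$ when $v_1\in\partial Q_1$.

Let $\theta(p)=2\rho\sqrt{|p|^2+\beta^2}$ for $p\in E_2$. Define a $C^1$ map into $E$ and a norm on $E$ by
$$X(v,t)=\big(\nabla_1\phi,\ v_2+\nabla\theta(\nabla_2\phi)\big),\qquad \|X\|=\max\{|X_1|/\varepsilon,\ 2|X_2|/\rho\}.$$
Then $X(0,T)=0$. We claim that
$$\|X\|>2\ \text{ on }\partial Q\times[0,T],\qquad \|X(\cdot,T)\|>1\ \text{ on }\partial W.\tag{3}$$
The first inequality follows from the choice of $\varepsilon$ and from $|\nabla\theta|<2\rho$. For the second, we may assume $|\xi_1|\le\varepsilon$. Then $|\xi|\le S:=\sqrt{|\xi_2|^2+\beta^2}$, and $X_2=z_2+y_2+2\rho\xi_2/S$. There are two cases.

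- If $|y|=\delta$, then $|\xi_2|\ge9\beta$, so $|X_2|\ge1.8\rho-1.1\rho$.
- If $|z_2|=\rho$, then (2) gives $|z_2^T\xi_2|\le\rho S/10$, so $z_2^TX_2\ge\rho^2-0.1\rho^2-0.2\rho^2$.

In both cases $|X_2|\ge0.7\rho$, which proves (3).

*Step 2: a second zero.* Let $v^*$ minimize $h(v)-\beta\sqrt{4\rho^2-|v_2|^2}$ on $Q'$. It is an interior point, by (ii) and the infinite slope of the square root. Thus
$$\nabla_1h(v^*)=0,\qquad\nabla_2h(v^*)=-\beta v_2^*\big/\sqrt{4\rho^2-|v_2^*|^2},$$
which gives $X(v^*,T)=0$. Also $h(v^*)\le\min_{Q'}h+2\rho\beta\le h(0)-2\gamma$. By (2), $v^*\notin W$.

*Step 3: transport to $t=0$.* Let $\Pi$ be the projection onto $E_2$, and let $J=\operatorname{diag}(I,\nabla^2\theta(\nabla_2\phi))$. Then $\partial_vX=\Pi+JA$ and $\partial_tX=Jb$. At each point there is $p\in E$ such that
$$Jb+(\Pi+JA)p\in\{y\in E_2:|y|\le\Lambda\}.\tag{4}$$
Otherwise, strict separation would give $y$ with $(\Pi+AJ)y=0$ and $y^TJb>\Lambda|\Pi y|$. Then $w=Jy$ would satisfy
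$$Aw=-\Pi y\in E_2,\qquad w^TAw=-y^TJ\Pi y\le0,\qquad b^Tw>\Lambda|Aw|,$$
contrary to (i).

The vector in (4) has $\|\cdot\|$-norm at most $1/(20T)$. By continuity and a partition of unity, there is a smooth vector field $p(v,t)$ with
$$\|\partial_tX+(\partial_vX)p\|\le1/(10T)\quad\text{on }Q\times[0,T].$$
Solve $\dot v=p(v,t)$ backwards from time $T$, starting in the open set $V=\{v\in Q:\|X(v,T)\|<3/2\}$. Along a solution, $X$ changes by at most $1/10$ in norm. By (3), the solution never meets $\partial Q$. Its position at time $0$ defines a continuous injection $\Phi:V\to Q$.

For $\sigma>0$, the map $X^\sigma(v)=X(v,0)+\sigma v_1$ is injective on $Q$. To see this, suppose $X^\sigma(v)=X^\sigma(v')$, and let $\xi,\xi'$ be the gradients of $\phi(\cdot,0)$ at $v,v'$. By (iii),
$$0\le(\xi-\xi')^T(v-v')=-\sigma|v_1-v_1'|^2-(\xi_2-\xi_2')^T\big(\nabla\theta(\xi_2)-\nabla\theta(\xi_2')\big).$$
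As $\theta$ is strictly convex, $v_1=v_1'$ and $\xi_2=\xi_2'$. Hence also $v_2=v_2'$.

For small $\sigma$, the map $Y=X^\sigma\circ\Phi$ is therefore injective and satisfies $\|Y-X(\cdot,T)\|\le1/5$ on $V$. By invariance of domain, $Y$ is open.

*Step 4: the contradiction.* Put $B=\{y:\|y\|<1/2\}$ and $W'=\{v\in W:\|X(v,T)\|\le1\}$. The set $Y(W')\cap B$ contains $Y(0)$ and is closed in $B$. It is also open. Indeed, if $v\in W'$ and $Y(v)\in B$, then $\|X(v,T)\|<0.7$, so $v\in\operatorname{int}W'$ by (3). Hence $B\subset Y(W')$. But $Y(v^*)\in B$ and $v^*\notin W'$, contrary to injectivity. □

We now apply Lemma 2 to level surfaces. When $C=R^n$, the flow in Step 3 approximately preserves the direction of $\nabla f$, as the global Newton trajectories of Smale [15] do exactly.

**Lemma 3 (Continuation).** *Let $\psi$ be a barrier and $\Psi=f+\psi$. Suppose that $H\succeq0$ on a bounded connected component $O_1$ of some set $\{\Psi<c_1\}$, and that $f$ is not convex on $C$. Then there exist a bounded open convex set $O\supseteq O_1$, a point $u_0\in\partial O$, and exceptional solutions $(u_j,q_j)$, such that $\bar O\subset\operatorname{int}C$, $H\succeq0$ on $\bar O$, and*
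$$u_j\to u_0,\qquad s(u_j,q_j)\to-\nabla\psi(u_0).$$

**Proof.** *Step 1: the last convex region.* For $c\ge c_1$, let $O(c)$ be the component of $\{\Psi<c\}$ containing $O_1$. These sets increase to $\operatorname{int}C$. Hence the supremum $c_0$ of those $c$ for which $H\succeq0$ on $O(c)$ is finite, and $H\succeq0$ on $O=O(c_0)$.

Fix $a\in O$. The set of $u\in O$ with $[a,u]\subset O$ is open. It is also closed in $O$, because $\Psi\le\max\{\Psi(a),\Psi(u)\}$ on such segments. Thus $O$ is convex, and $f$ and $\Psi$ are convex on it. Consequently $O_1=\{u\in O:\Psi(u)<c_1\}$. For $a\in O_1$ and a small $\tau>0$, convexity gives $a+\tau(O-a)\subset O_1$. So $O$ is bounded, and $\bar O\subset\operatorname{int}C$.

On $\partial O$ we have $\Psi=c_0$ and, by convexity, $\nabla\Psi\ne0$. Hence $\Psi>c_0$ just outside $\bar O$, and every neighbourhood of $\bar O$ contains $O(c)$ for some $c>c_0$. Points with $H\not\succeq0$ therefore accumulate at some $\bar u\in\partial O$.

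Put $s_0=-\nabla\psi(\bar u)$, $\zeta=\nabla\Psi(\bar u)$, $E=\zeta^\perp$ and $E_1=E\cap L$. Let $E_2$ be the orthogonal complement of $E_1$ in $E$, and let
$$F=\{v\in E:\bar u+v\in\bar O\}.$$
The compact convex set $\bar u+F$ lies in $\partial O$. The convex functions $f$ and $\psi$ have constant sum on it, so $\psi$ is affine there. Thus $F\subset E_1$. On $\bar u+F$ we have $-\nabla\psi=s_0$, and $\nabla\Psi$ is a positive multiple of $\zeta$.

Suppose the conclusion fails. By compactness, there is $\varepsilon>0$ such that
$$\text{no exceptional }(u,q)\text{ has }\operatorname{dist}(u,\bar u+F)<\varepsilon\text{ and }|s(u,q)-s_0|<\varepsilon.\tag{5}$$
Since $s_0\in\operatorname{ri}C^+$, we may also assume that $s_0+y\in C^+$ whenever $y\in L^\perp$ and $|y|<\varepsilon$.

*Step 2: level surfaces as graphs.* Write $\Psi-c_0=g+r$, where
$$g(u)=f(u)-f(\bar u)-s_0^T(u-\bar u).$$
The function $r$ is invariant under $L$, with $r(\bar u)=0$ and $\nabla r(\bar u)=0$. Choose $d$ with $\zeta^Td=1$, taking $d\in L$ if possible. In either case $L\subset E_1+Rd$.

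The implicit function theorem gives $C^2$ coordinates near $\bar u+F$ of the form
$$u(v,t)=\bar u+v-\phi(v,t)d,\qquad g(u(v,t))=t.$$
Here $(v,t)\in E\times R$ is near $F\times\{0\}$, and $\phi$ and $\nabla_v\phi$ vanish on $F\times\{0\}$. We work in a neighbourhood so small that (5) applies and $\alpha:=d^T\nabla g>0$. Define $A$ and $b$ as in Lemma 2.

For $w\in E$, put $\hat w=w-(w^T\nabla_v\phi)d$. These vectors fill the hyperplane $\nabla g^\perp$. Differentiating $\nabla g^T\hat w=0$ in $v$ and in $t$ gives
$$\hat w'^{\,T}H\hat w=\alpha\,w'^TAw,\qquad d^TH\hat w=\alpha^2\,b^Tw.\tag{6}$$
Equivalently,
$$H\hat w=\alpha\big(y+(b^Tw)\nabla g\big),\qquad y=Aw-(d^TAw)\zeta.$$

Let $\Lambda=(1+|d||\zeta|)/\varepsilon$. We claim that
$$w^TAw\le0,\quad Aw\in E_2\quad\Longrightarrow\quad|b^Tw|\le\Lambda|Aw|.\tag{7}$$
For such $w$, the vector $y$ is orthogonal to $E_1$ and to $d$, so $y\in L^\perp$. If the inequality failed, then $q=-\hat w/(\alpha\,b^Tw)$ would satisfy
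$$s(u,q)=s_0-\frac{y}{b^Tw},\qquad\Big|\frac{y}{b^Tw}\Big|<\varepsilon,\qquad q^THq\le0,\qquad d^THq=-\alpha.$$
This contradicts (5).

Next, $A\succeq0$ implies $H\succeq0$ at the corresponding point. By (6), $H$ is then positive semidefinite on $\nabla g^\perp$. If $Hz=\nabla g$ has a solution, then $s(u,-z)=s_0$, and (5) gives $z^T\nabla g=z^THz>0$. If it has none, there is $z\in\ker H$ with $z^T\nabla g\ne0$. In both cases $R^n=\nabla g^\perp\oplus Rz$ is an $H$-orthogonal splitting with $z^THz\ge0$, so $H\succeq0$.

It follows that $U=\{(v,t):A\not\succeq0\}$ accumulates at $(0,0)$. Let $\nu$ be the largest integer such that points of $U$ with $\operatorname{rank}A=\nu$ accumulate on $F\times\{0\}$. After shrinking the neighbourhood, $\operatorname{rank}A\le\nu$ on $U$.

*Step 3: application of Lemma 2.* For $\ell\in E_1$ near $F$, define the small number $\chi(\ell)$ by $\bar u+\ell-\chi(\ell)d\in\partial O$. The function $\chi$ is $C^2$, convex and nonnegative, with zero set $F$. Moreover,
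$$\chi(\ell)=\phi(\ell,\tau(\ell)),\qquad\tau(\ell)=-r(\bar u-\chi(\ell)d),$$
where $\tau=O(\chi^2)$ and $\nabla\tau=O(\chi)$. As $\rho\downarrow0$, the box
$$\chi(v_1)\le\rho,\qquad|v_2|\le5\rho,\qquad|t|\le\rho^{3/2}$$
shrinks to $F\times\{0\}$. Since $\phi$ and $\nabla\phi$ are Lipschitz, we have uniformly on this box
$$\phi=O(\rho),\qquad\nabla_1\phi=\nabla\chi(v_1)+O(\rho),\qquad r(u(v,t))=O(\rho^2).$$

For small $\rho$, the last estimate gives $\Psi(u(v,t))<c_0$ when $t=-\rho^{3/2}$. These points lie in $O$, so $A\succeq0$ there by (6).

If $\chi(v_1)=\rho$, let $v_1'$ be the nearest point of $F$. Convexity gives $(v_1-v_1')^T\nabla\chi(v_1)\ge\rho$, and $|v_1-v_1'|\to0$ uniformly as $\rho\downarrow0$. Hence, for small $\rho$,
$$(v_1-v_1')^T\nabla_1\phi\ge\rho/2.$$

Fix such a $\rho$ with $80\Lambda\rho^{3/2}\le\rho$. Choose $(a,t_1)\in U$ of rank $\nu$, and put $\xi=\nabla_v\phi(a,t_1)$. Taking this point close enough to $F\times\{0\}$, we obtain $\chi(a_1)<\rho$, $|a_2|<\rho$, $|t_1|<\rho^{3/2}$, and $|(v_1-v_1')^T\xi|<\rho/2$ for all the pairs above. By (7), Lemma 2 applies to
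$$\phi(a+v,\ t-\rho^{3/2})-\xi^Tv,\qquad Q_1=\{\chi\le\rho\}-a_1,\qquad T=t_1+\rho^{3/2}.$$
It gives $A(a,t_1)\succeq0$, a contradiction. □

## 4. Wolfe type second order duality

To start the continuation, we need convexity near a minimizer. No assumption is made on the Hessian there.

**Lemma 4.** *Let $\bar x$ be a strict local minimizer of (P), and let $D(u,q)\le f(\bar x)$ for all feasible $(u,q)$. Then $H(u)\succeq0$ for all $u\in C$ near $\bar x$.*

**Proof.** Assume $f(\bar x)=0$, and choose a closed ball $B$ about $\bar x$ with $f>0$ on $(C\cap B)\setminus\{\bar x\}$. For $d\in R^n$ and $\tau>0$, let $u_\tau$ attain
$$G(\tau)=\max_{u\in C\cap B}\{\tau d^T\nabla f(u)-f(u)\}.$$
Then $u_\tau\to\bar x$ as $\tau\downarrow0$. For small $\tau$, the optimality conditions say that $s_\tau=s(u_\tau,-\tau d)$ lies in $C^+$ and $u_\tau^Ts_\tau=0$. The hypothesis therefore gives
$$0\le2f(u_\tau)\le\tau^2d^TH(u_\tau)d.\tag{8}$$
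Hence $H(\bar x)\succeq0$.

We next show that no $d\ne0$ satisfies
$$d\in C,\qquad H(\bar x)d=0,\qquad d^T\nabla f(\bar x)\le0.\tag{9}$$
For such a $d$, optimality gives $d^T\nabla f(\bar x)=0$, so $0\le G(\tau)=o(\tau)$. The function $G$ is convex and Lipschitz, with $G'(\tau)=d^T\nabla f(u_\tau)$ almost everywhere. By (8),
$$(G/\tau)'=f(u_\tau)/\tau^2\to0,$$
and hence $G(\tau)=o(\tau^2)$. Since $d^Ts_\tau\ge0$, inequality (8) also gives $2f(u_\tau)\le\tau G'(\tau)$. Thus
$$(G/\tau^2)'=\big(2f(u_\tau)-\tau G'(\tau)\big)/\tau^3\le0.$$
It follows that $G(\tau)=0$ for small $\tau$. Fix one such $\tau$. The function $\omega(t)=f(\bar x+td)$ satisfies $\omega(0)=0$ and $\tau\omega'\le\omega$ for small $t\ge0$. So $\omega\le0$ there, contrary to strict minimality.

The convex set $\nabla f(\bar x)+\operatorname{range}H(\bar x)-C^+$ now contains $0$ in its interior, since a separating vector would satisfy (9). Choose a simplex in this set with $0$ in its interior, and replace $\bar x$ by a nearby point $u$ in the expressions for its vertices. The new simplex still contains a fixed closed ball of radius $\rho>0$ about $0$. Hence, for every unit vector $w$,
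$$\nabla f(u)+H(u)q'-s=\rho w,\qquad s\in C^+,$$
with $q'$ and $s$ bounded independently of $u$ and $w$.

If $H(u)w=-\varepsilon w$ with $\varepsilon>0$, then $q=q'+(\rho/\varepsilon)w$ gives $s(u,q)=s$ and
$$D(u,q)=\rho^2/(2\varepsilon)+O(1).$$
Negative eigenvalues of $H(u)$ must tend to zero as $u\to\bar x$. Since $D\le0$, there are none for $u\in C$ near $\bar x$. □

Let $f_u(x)=f(u)+\nabla f(u)^T(x-u)+\frac12(x-u)^TH(u)(x-u)$ be the quadratic model of $f$ at $u$.

**Theorem 1 (Characterization of weak duality).** *Let $C$ be a closed convex cone with nonempty interior, let $f$ be $C^2$ near $C$, and let $\bar x$ be a strict local minimizer of (P). The following are equivalent:*

*(i) weak duality holds between (P) and (D);*

*(ii) $D(u,q)\le f(\bar x)$ for all feasible $(u,q)$;*

*(iii) $f$ is convex on $C$, and $\inf_Cf_u\le f(\bar x)$ for every $u\in C$.*

**Proof.** Clearly (i) implies (ii). Assume (ii), with $f(\bar x)=0$. By Lemma 4, there is a closed ball $B$ about $\bar x$ such that $H\succeq0$ on $C\cap B$ and
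$$2\delta:=\min_{C\cap\partial B}f>0.$$
Choose $a\in\operatorname{int}(C\cap B)$ with $f(a)<\delta$. Let $\psi=\mu\psi_0$, where $\mu>0$ is so small that $\psi(a)<\delta$ and $\mu n<\delta$. The component of $\{f+\psi<2\delta\}$ containing $a$ lies in $B$.

If $f$ is not convex, Lemma 3 provides $u_0$ and $(u_j,q_j)$. Since $H(u_j)\not\succeq0$, we have $u_0\notin\operatorname{int}B$. The segment $[a,u_0]$ therefore meets $\partial B$. As $f$ is convex on this segment, $f(u_0)\ge2\delta$. By (1),
$$\liminf_jD(u_j,q_j)\ge f(u_0)+u_0^T\nabla\psi(u_0)\ge2\delta-\mu n>0,$$
contrary to (ii). Thus $f$ is convex.

For convex $f$, direct calculation gives
$$D(u,q)=\min_{x\in R^n}\{f_u(x)-s(u,q)^Tx\},$$
so $D(u,q)\le\inf_Cf_u$ for feasible $(u,q)$. If $\inf_Cf_u$ is finite, convex duality gives $s\in C^+$ with $\inf_{R^n}\{f_u(x)-s^Tx\}=\inf_Cf_u$. A quadratic function bounded below attains its infimum, so equality holds for some feasible $q$. This completes the proof that (ii) implies (iii). It also shows that (iii) implies (i), because a local minimizer of a convex function is global. □

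For pointed cones, a bound of any size on the dual objective is enough. We use the following estimate. Let $(u,q)$ be feasible with $q^TH(u)q\le0$, and suppose that $C^+$ contains the closed ball of radius $\rho$ about $s=s(u,q)$. If $H(u)w=-\varepsilon w$ with $|w|=1$ and $\varepsilon>0$, then both vectors $q'=q\pm(\rho/\varepsilon)w$ are feasible. For one of them $q'^TH(u)q'\le-\rho^2/\varepsilon$, and so
$$D(u,q')\ge f(u)-|u|(|s|+\rho)+\frac{\rho^2}{2\varepsilon}.\tag{10}$$

**Theorem 2 (Unboundedness).** *Let $C$ be a pointed closed convex cone with nonempty interior, and let $f$ be $C^2$ near $C$. Suppose that some $a\in C$ satisfies either*

*(i) $\nabla f(a)\in C^+$ and $H(a)\succ0$; or*

*(ii) $\nabla f(a)\in\operatorname{int}C^+$ and $H(a)\succeq0$.*

*If $f$ is not convex on $C$, then there are feasible solutions $(u_j,q_j)$ of (D) with $u_j$ bounded and $D(u_j,q_j)\to+\infty$.*

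**Proof.** Under (i), there is $z\in C$ with $H(a)z\in\operatorname{int}C^+$. Otherwise separation would give a nonzero $d\in C$ with $d^TH(a)z\le0$ for all $z\in C$, which fails at $z=d$. Hence (ii) holds at $a+tz$ for small $t>0$, and we may assume (ii).

Suppose that no such sequence exists. By (10) with $q=0$, we have $H\succeq0$ near $a$ in $C$. We may therefore move $a$ into $\operatorname{int}C$. For small $\mu>0$, the vector $c=\nabla f(a)+\mu\nabla\psi_0(a)$ lies in $C^+$. Then $\psi(u)=\mu\psi_0(u)-c^Tu$ is a barrier, and $a$ is a strict local minimizer of $f+\psi$. Thus Lemma 3 applies.

For the resulting exceptional solutions, $s(u_j,q_j)$ tends to a point of $\operatorname{int}C^+$. Each $H(u_j)$ has a negative eigenvalue, and these eigenvalues tend to zero because $H(u_0)\succeq0$. Now (10) produces a sequence of the excluded kind. □

**Corollary 1 (Newton directions).** *Let $f\in C^2(R^n)$ have a stationary point at which $H\succ0$. Then $f$ is convex if and only if $\nabla f(u)^Tq<0$ whenever $H(u)q=-\nabla f(u)\ne0$.*

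**Proof.** For $C=R^n$, the condition says that there are no exceptional solutions. A convex function has none. The converse is Lemma 3 with $\psi=0$. □

**Remark 2.** The following examples show the role of the hypotheses.

(i) *First order duality is not enough.* The function $f(x)=x(1-\exp(-x))$ on $R_+$ has the unique minimizer $0$, and $f''(0)=2$. Also $D(u,0)=-u^2\exp(-u)\le f(0)$. Yet $f''(x)<0$ for $x>2$.

(ii) *Strictness cannot be dropped.* For $f=x_1x_2$ on $R^2_+$, feasibility means $z=u+q\in R_+^2$, and $D=-z_1z_2\le0$. Weak duality holds although $H$ is nonsingular and indefinite. For $f=(x_2-x_1^2)^2$ on $R^2$, every feasible solution has $D=0$.

(iii) *The smoothness and the coefficient $\frac12$ are both needed.* In polar coordinates on $C=R^2$, let $f=r^m(2+\cos4\vartheta)$ with $2\le m<16/3$. This function is nonconvex and has the unique minimizer $0$. By Euler's identity, $q^THq=\frac m{m-1}f$ at feasible solutions with $u\neq0$. For $m=2$, the gradient is Lipschitz, $f$ is analytic away from $0$, and $D=0$ there. For $m>2$, the function is $C^2$, and weak duality holds when $\frac12$ in (D) is replaced by any number at least $(m-1)/m$. Thus the convexity conclusion of Theorem 1 fails for every coefficient greater than $\frac12$.

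## 5. Wolfe type second order symmetric duality

Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be closed convex cones with nonempty interiors. Let $K$ be an $R^k$-valued $C^2$ function near $C_1\times C_2$, and let $e=(1,\dots,1)^T$. Fix $\lambda>0$ with $\lambda^Te=1$, and put $K_\lambda=\lambda^TK$. For this weight, the programs of [1] are

$$\begin{aligned}\textbf{(WP)}\quad&\text{Minimize}&&Z_P=K(x,y)-\big[y^T(\nabla_yK_\lambda+\nabla_{yy}K_\lambda\,p)+\tfrac12p^T\nabla_{yy}K_\lambda\,p\big]e\\
&\text{subject to}&&\nabla_yK_\lambda+\nabla_{yy}K_\lambda\,p\in C_2^*,\quad x\in C_1,\\[4pt]
\textbf{(WD)}\quad&\text{Maximize}&&Z_D=K(u,v)-\big[u^T(\nabla_xK_\lambda+\nabla_{xx}K_\lambda\,q)+\tfrac12q^T\nabla_{xx}K_\lambda\,q\big]e\\
&\text{subject to}&&-\nabla_xK_\lambda-\nabla_{xx}K_\lambda\,q\in C_1^*,\quad v\in C_2.\end{aligned}$$

Derivatives are taken at $(x,y)$ in (WP) and at $(u,v)$ in (WD). Only feasible solutions with $y\in C_2$ and $u\in C_1$ will be used.

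For fixed $v$, maximizing $\lambda^TZ_D$ is the program (D) for $K_\lambda(\cdot,v)$ on $C_1$. For fixed $x$, maximizing $-\lambda^TZ_P$ is the program (D) for $-K_\lambda(x,\cdot)$ on $C_2$.

The weak duality theorem of [1] is obtained by proving $\lambda^TZ_P\ge\lambda^TZ_D$. We first take this inequality as the hypothesis.

**Theorem 3 (Arbitrary cones).** *Let $\lambda^TZ_P\ge\lambda^TZ_D$ for all feasible solutions. Let $\bar x$ be a strict local minimizer of $K_\lambda(\cdot,\bar y)$ on $C_1$, and $\bar y$ a strict local maximizer of $K_\lambda(\bar x,\cdot)$ on $C_2$. Then $K_\lambda(\cdot,\bar y)$ is convex on $C_1$ and $K_\lambda(\bar x,\cdot)$ is concave on $C_2$.*

**Proof.** By the first order optimality conditions, $(\bar x,\bar y,0)$ is feasible for both programs, and both weighted objectives equal $K_\lambda(\bar x,\bar y)$ there. Hence condition (ii) of Theorem 1 holds for $K_\lambda(\cdot,\bar y)$ and for $-K_\lambda(\bar x,\cdot)$. □

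For pointed cones, it suffices to exclude a strict inequality in every component. This is weaker than the conclusion of [1, Theorem 1].

**Theorem 4 (Convex–concave kernel).** *Let $C_1$ and $C_2$ be pointed. Assume that*

*(i) no pair of feasible solutions has $Z_P<Z_D$ in every component; and*

*(ii) some $(\bar x,\bar y,0)$ is feasible for both programs, with $\nabla_{xx}K_\lambda(\bar x,\bar y)\succ0$ and $-\nabla_{yy}K_\lambda(\bar x,\bar y)\succ0$.*

*Then $K_\lambda(\cdot,\bar y)$ is convex on $C_1$ and $K_\lambda(\bar x,\cdot)$ is concave on $C_2$. Assume in addition that*

*(iii) for each $v\in C_2$ there is $u\in C_1$ with $-\nabla_xK_\lambda(u,v)\in\operatorname{int}C_1^*$, and for each $x\in C_1$ there is $y\in C_2$ with $\nabla_yK_\lambda(x,y)\in\operatorname{int}C_2^*$.*

*Then $K_\lambda$ is convex in $x$ and concave in $y$ on the whole of $C_1\times C_2$.*

**Proof.** Let $Z^0$ be the value of $Z_P$ at $(\bar x,\bar y,0)$. Since $Z_D=K+(\lambda^TZ_D-K_\lambda)e$, assumption (i) gives
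$$\lambda^TZ_D\le K_\lambda(u,v)+\max_i\{Z_i^0-K_i(u,v)\}\tag{11}$$
for all feasible $(u,v,q)$. The right side is bounded on bounded subsets of $C_1\times C_2$.

Let $V$ be the closed set of $v\in C_2$ for which $K_\lambda(\cdot,v)$ is convex on $C_1$. By (11) and Theorem 2(i), $\bar y\in V$.

Now assume (iii). Let $v_0\in V$, and choose $a\in C_1$ with $\nabla_xK_\lambda(a,v_0)\in\operatorname{int}C_1^+$. For $v\in C_2$ near $v_0$, a ball of fixed radius about $\nabla_xK_\lambda(a,v)$ lies in $C_1^+$. Since $\nabla_{xx}K_\lambda(a,v_0)\succeq0$, any negative eigenvalues of $\nabla_{xx}K_\lambda(a,v)$ tend to zero as $v\to v_0$. Inequalities (10), with $q=0$, and (11) therefore exclude them for $v$ near $v_0$. Theorem 2(ii) then gives $v\in V$.

Thus $V$ is nonempty, open and closed in the connected set $C_2$, so $V=C_2$. The assertions about concavity follow by exchanging the two programs. □

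**Remark 3.** With $f$ as in Remark 2(i), the kernel $K=f(x)-f(y)$ on $R_+\times R_+$ satisfies (ii), (iii) and first order weak duality. It is not convex–concave. The conclusion of Theorem 4 is therefore due to the variables $p$ and $q$.

**Remark 4.** Fixing the integer variables in the minimax programs of [1, Section 4] leaves a pair of the form (WP), (WD). Theorems 3 and 4 apply to each such pair that satisfies their hypotheses.

## 6. Conclusion

For $C^2$ programs over cones with a strict local minimizer, Wolfe type second order weak duality holds exactly when the objective is convex and no quadratic model overestimates the optimal value. Under the hypotheses of Theorem 4, second order symmetric weak duality implies the convex–concave assumption of [2,4] for the weighted kernel. A nonconvex $C^2$ program (P) that satisfies this weak duality has no strict local minimizer; such programs exist, and we have not classified them. Theorems 2 and 4 are proved only for pointed cones. Duals that restrict the size of $p$ and $q$, and Mond–Weir type duals, are not treated here.
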